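\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mU}{{\mathcal U}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}

\title{Stability under changes of scale and weighted $\alpha$-fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all arrival rates and link capacities of a bandwidth sharing network are multiplied by one factor, which may rise and fall over time. No link's utilization ever changes. We ask which utility maximizing allocations keep every such network stable. We work in the Markovian flow-level model, with utilities drawn from a finite set of increasing, differentiable, strictly concave functions.

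There are three cases. Weighted $\alpha$-fair utilities are stable at every utilization below one, and they are the only utilities with this property. If the marginal utilities are within a factor $\kappa$ of multiples of $x^{-\alpha}$, for some $\alpha>0$, then every network is stable below an explicit utilization $\Theta(\alpha,\kappa)$. No better bound in terms of $\alpha$ and $\kappa$ is possible, and $\Theta(1,\kappa)=4\sqrt\kappa/(1+\sqrt\kappa)^2$. For all remaining utilities, there are networks of arbitrarily low utilization, and seasonal patterns of growth, under which the number of flows increases exponentially with positive probability.

Thus the claim of Borst, Walton and Zwart, that a protocol which is robust to relative changes in capacity and usage should be weighted $\alpha$-fair, holds when robustness means only stability on every underloaded network. No scaling axiom is needed.
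\end{abstract}

\section{Introduction}
Internet traffic grows over the years and swings with the seasons, and operators follow it with capacity. Suppose that they follow it perfectly. At time $t$, every arrival rate and every link capacity is multiplied by the same factor $a(t)$, so the utilization of each link stays constant. Which ways of sharing bandwidth keep such a network stable?

Since the work of Kelly, Maulloo and Tan \cite{KMT98}, a congestion control protocol has commonly been described by the utility function that its equilibrium maximizes. The best known examples are the weighted $\alpha$-fair utilities of Mo and Walrand \cite{MoWa00}, whose derivatives are multiples of $x^{-\alpha}$. Building on ideas of Arrow \cite{Ar65} and Pratt \cite{Pr64}, Borst, Walton and Zwart \cite{BWZ13} proved in several settings that no other utilities commute with changes of scale. They concluded that a protocol which is to withstand relative changes in capacity and usage should be weighted $\alpha$-fair.

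That argument takes scale invariance as the meaning of robustness. It does not show that anything goes wrong without it, and the stability literature suggests that nothing does. At a fixed scale, the flow-level model of Massouli\'e and Roberts \cite{MaRo00} is stable under weighted $\alpha$-fairness whenever each link's load is below its capacity \cite{BoMa01,VLK01}. The same is true for broad classes of other utilities, including ones whose allocations are not scale invariant; see Ye \cite{Ye03} and Shneer and Stolyar \cite{ShSt18}.

We show that, once the scale is allowed to move, stability alone singles out weighted $\alpha$-fairness. We assume Poisson arrivals and exponential flow sizes. Let $\mU$ be a finite set of increasing, differentiable, strictly concave utility functions. Its \emph{safe utilization} $\theta^*(\mU)$ is the level below which every network using these utilities is stable, whatever the function $a(\cdot)$. We prove the following.
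\begin{itemize}
\item $\theta^*(\mU)=1$ if and only if $\mU$ is weighted $\alpha$-fair for some $\alpha>0$.
\item $\theta^*(\mU)>0$ if and only if, for some $\alpha>0$, each function $x^\alpha U'(x)$, $U\in\mU$, varies by at most a finite factor $\kappa$.
\item In that case $\theta^*(\mU)\geq\Theta(\alpha,\kappa)$ for an explicit function $\Theta$, and this bound is attained for every $\alpha$ and $\kappa$.
\end{itemize}
These are worst case statements. The unstable networks are built from the given utilities and can be large. The functions $a(\cdot)$ that destabilize them are deterministic and repeat one seasonal pattern at a geometrically growing level, so they may fall as well as rise. For the first statement, an arbitrarily small ripple around exponential growth is enough.

The second statement covers natural protocols. A utility which follows one power law at low rates and another at high rates is stable at every utilization below one when the scale is fixed. Yet its safe utilization is zero. The same holds when two weighted $\alpha$-fair protocols with different values of $\alpha$ share a network.

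The closest earlier work on moving capacities is that of Liu, Prouti\`ere, Yi, Chiang and Poor \cite{LPYCP07}. They let the rate region vary as a stationary process while the traffic stays fixed, and they find a stability region that depends on $\alpha$. In our model the shape of the region is fixed and the load lies strictly inside it at every instant. Lan, Lin, Chiang and Lee \cite{LLCL11} give guaranteed stability regions for allocations that maximize a utility only approximately, in terms of the gap in utility. Our stability proof uses the Lyapunov function of Bonald and Massouli\'e \cite{BoMa01}, turned into a norm in order to get exponential bounds, as in Shah, Tsitsiklis and Zhong \cite{STZ14}. The new step is a sharp inequality in one variable, which plays a role like that of Roughgarden's bound for selfish routing \cite{Ro03}. Our counterexamples are in the tradition of Rybko and Stolyar \cite{RySt92}, where classes starve each other in turn, and of Bramson \cite{Br94}, where instability occurs at low load. Those examples depend on jobs moving between queues. Here a flow is served on one route and then leaves.

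The paper proceeds as follows. Section \ref{sec:net} describes networks and utility maximization, and Section \ref{sec:dyn} describes the flow dynamics. In Section \ref{sec:safe}, we define safe utilization and state the main theorem. In Section \ref{sec:stab}, we prove stability below $\Theta(\alpha,\kappa)$. In Section \ref{sec:full}, we prove that only weighted $\alpha$-fairness is safe up to full utilization. In Section \ref{sec:sharp}, we show that $\Theta(\alpha,\kappa)$ cannot be improved. In Section \ref{sec:low}, we show that all remaining utilities have safe utilization zero.

\section{Network structure and utility}\label{sec:net}
A network has a finite set of links $\mJ$, with positive capacities $C=(C_j:j\in\mJ)$, and a finite set of routes $\mR$. Each route uses a nonempty set of links. We put $A_{jr}=1$ if route $r$ uses link $j$, and $A_{jr}=0$ otherwise. The capacity set is
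\[
\mC=\{\Lambda\in\bR_+^{\mR}:A\Lambda\leq C\}.
\]

A \emph{utility function} is an increasing, differentiable, strictly concave function $U$ on $(0,\infty)$. Thus $U'$ is positive, continuous and strictly decreasing. We define $U(0)$ and $U'(0)$ as limits, which may be infinite. Each route $r$ has a utility function $U_r$.

Suppose that the capacities are $aC$, where $a>0$ is the \emph{scale}, and that there are $y_r$ flows on route $r$. Then route $r$ receives bandwidth $a\Lambda^a_r(y)$, where $\Lambda^a(y)$ is the unique solution of
\[
\max\quad\sum_{r:y_r>0}y_rU_r\Big(\frac{a\Lambda_r}{y_r}\Big)\quad\text{over}\quad\Lambda\in\mC\text{ with }\Lambda_r=0\text{ if }y_r=0.
\]
We call $\Lambda^a_r(y)$ the \emph{rate} of route $r$. By the Kuhn--Tucker theorem, a feasible $\Lambda$ equals $\Lambda^a(y)$ if and only if there are prices $p_j\geq0$, zero on unsaturated links, such that for each $r$ with $y_r>0$,
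\begin{equation}\label{kkt}
U_r'\Big(\frac{a\Lambda_r}{y_r}\Big)\leq\sum_{j\in\mJ}A_{jr}p_j,\qquad\text{with equality if }\Lambda_r>0.
\end{equation}
In particular, $\Lambda=\Lambda^a(y)$ satisfies
\begin{equation}\label{vi}
\sum_{r:y_r>0}U_r'\Big(\frac{a\Lambda_r}{y_r}\Big)(\tilde\Lambda_r-\Lambda_r)\leq0,\qquad\forall\tilde\Lambda\in\mC.
\end{equation}

\section{Flow dynamics and scale profiles}\label{sec:dyn}
A \emph{scale profile} is a right-continuous step function $a:[0,\infty)\to(0,\infty)$ with finitely many jumps in each bounded interval. At time $t$ the capacities are $a(t)C$. Flows arrive on route $r$ as a Poisson process of intensity $a(t)\nu_r$, where $\nu_r>0$, and have exponential sizes with mean $1/\mu_r$. The numbers of flows $Y(t)=(Y_r(t):r\in\mR)$ form a Markov chain with transitions
\[
y\to y+e_r\ \text{ at rate }a(t)\nu_r,\qquad y\to y-e_r\ \text{ at rate }a(t)\mu_r\Lambda_r^{a(t)}(y).
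\]
We regard $(U_r)$, $(\nu_r)$ and $(\mu_r)$ as part of the network. The load of route $r$ is $\rho_r=\nu_r/\mu_r$, and the \emph{utilization} of the network is $\max_j(A\rho)_j/C_j$. It does not depend on the scale. We write $|y|=\sum_ry_r$.

It is often convenient to use \emph{traffic time}, $s=1+\int_0^ta(u)\,du$. On this clock the transition rates are $\nu_r$ and $\mu_r\Lambda^a_r(y)$, where $a$ is the current scale.

Our counterexamples use the following profiles. Take $\gamma>1$ and $b_1,\dots,b_n>0$. For $k=0,1,\dots$, call the interval $[\gamma^k,\gamma^{k+1})$ of traffic time \emph{cycle} $k$, and cut it into $n$ equal \emph{slots}. The \emph{seasonal profile} $(\gamma;b_1,\dots,b_n)$ has scale $\gamma^kb_i$ in slot $i$ of cycle $k$. In real time this slot lasts $(\gamma-1)/(nb_i)$, whatever $k$ is. Hence
\[
a(t+T)=\gamma a(t),\qquad\text{where }T=\sum_{i=1}^n\frac{\gamma-1}{nb_i}.
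\]
So each period repeats the last at $\gamma$ times the scale.

\begin{definition}
A network is \emph{stable} under a profile if, from each initial state, the family $\{Y(t):t\geq0\}$ is tight. It \emph{diverges} under a seasonal profile if, from each initial state,
\[
\bP\Big(\liminf_{t\to\infty}|Y(t)|/a(t)>0\Big)>0.
\]
\end{definition}
On the event above, the number of flows grows exponentially in $t$. Thus a network which diverges is not stable. Under a seasonal profile, $s/a(t)$ is bounded away from $0$ and $\infty$, so divergence means linear growth in traffic time.

The next lemma lets us argue deterministically in the counterexamples. In it, and wherever it is used, $Y(s)$ and $\Lambda(s)$ denote the state and the rates at traffic time $s$.

\begin{lemma}\label{noise}
Fix a network, a seasonal profile, an initial state, a vector $v\in(0,\infty)^{\mR}$ and $\eta>0$. There is a cycle, beginning at $s_0=\gamma^{k_0}$, such that with positive probability
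\[
Y_r(s)=v_rs_0+\mu_r\int_{s_0}^s(\rho_r-\Lambda_r(u))\,du+E_r(s),\qquad|E_r(s)|\leq\eta s,
\]
for all $r\in\mR$ and $s\geq s_0$.
\end{lemma}
\begin{proof}
The equation defines $E_r$. For large $s_0$, the state $(\lceil v_rs_0\rceil:r\in\mR)$ can be reached by arrivals alone, so $Y(s_0)$ equals it with positive probability. Condition on this event. Then $|E_r(s_0)|\leq1\leq\eta s_0/2$, and $M_r(s)=E_r(s)-E_r(s_0)$ is a martingale. The jump rates in traffic time are bounded, so $\bE M_r(s)^2\leq Ks$ for a constant $K$ that depends only on the network. Doob's inequality on dyadic intervals gives
\[
\bP\big(|M_r(s)|>\eta s/2\text{ for some }s\geq s_0\big)\leq\sum_{h=0}^\infty\frac{K2^{h+1}s_0}{(\eta2^{h-1}s_0)^2}=\frac{16K}{\eta^2s_0}.
\]
The sum of these bounds over $r$ is less than one when $s_0$ is large.
\end{proof}

\section{Safe utilization and distortion}\label{sec:safe}
Throughout, $\mU$ is a finite nonempty set of utility functions, which we think of as the protocols in use. A \emph{$\mU$-network} is a network in which each $U_r$ is a positive multiple of a member of $\mU$. Our stability result allows any such weights. In our counterexamples all the weights equal one.

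\begin{definition}
A number $\theta\in[0,1)$ is \emph{safe} if every $\mU$-network with utilization at most $\theta$ is stable under every scale profile. The \emph{safe utilization} $\theta^*(\mU)$ is the supremum of the safe numbers.
\end{definition}

\begin{definition}
For $\alpha\geq0$, the \emph{distortion} of $\mU$ is
\[
\kappa_\alpha(\mU)=\max_{U\in\mU}\ \sup_{x,\tilde x>0}\frac{x^\alpha U'(x)}{\tilde x^\alpha U'(\tilde x)}\in[1,\infty].
\]
We say $\mU$ is \emph{weighted $\alpha$-fair} if $\alpha>0$ and $\kappa_\alpha(\mU)=1$.
\end{definition}
Thus $\mU$ is weighted $\alpha$-fair when each of its members is, up to an additive constant, a positive multiple of $x^{1-\alpha}/(1-\alpha)$, or of $\log x$ if $\alpha=1$.

For $\alpha>0$ and $0<\theta<1$, let
\[
g_\alpha(\theta)=\max_{0\leq u\leq1}\frac{u^\alpha(1-u)}{1-\theta u}.
\]
This function is positive, continuous and increasing, and it tends to $1$ as $\theta\uparrow1$. So, for $\kappa>1$, the equation
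\begin{equation}\label{Theta}
\kappa\,\theta^{1+\alpha}g_\alpha(\theta)^2=1
\end{equation}
has a unique solution $\theta\in(0,1)$. We denote it by $\Theta(\alpha,\kappa)$, and we put $\Theta(\alpha,1)=1$.

\begin{theorem}\label{main}
Let $\mU$ be a finite nonempty set of utility functions.
\begin{enumerate}
\item[i)] $\theta^*(\mU)=1$ if and only if $\mU$ is weighted $\alpha$-fair for some $\alpha>0$.
\item[ii)] $\theta^*(\mU)>0$ if and only if $\kappa_\alpha(\mU)<\infty$ for some $\alpha>0$.
\item[iii)] If $\alpha>0$ and $\kappa_\alpha(\mU)=\kappa<\infty$, then $\theta^*(\mU)\geq\Theta(\alpha,\kappa)$. For every $\alpha>0$ and $\kappa\geq1$, equality holds for some such $\mU$ with a single member.
\end{enumerate}
\end{theorem}
All the lower bounds on $\theta^*$ follow from Theorem \ref{stab}. The upper bounds needed for i), iii) and ii) are Theorems \ref{full}, \ref{sharp} and \ref{low}, respectively.

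\begin{remark}
For $\alpha=1$, put $\zeta=\sqrt{1-\theta}$. The maximum defining $g_1$ is at $u=1/(1+\zeta)$, and $\theta g_1(\theta)=(1-\zeta)/(1+\zeta)$. Hence
\[
\Theta(1,\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.
\]
A protocol with distortion $2$ relative to proportional fairness is therefore safe at utilization $0.97$.
\end{remark}

\section{Stability and bounded distortion}\label{sec:stab}
We first prove the positive result. The bound on the number of flows is uniform over time and over profiles.

\begin{theorem}\label{stab}
Suppose $\alpha>0$ and $\kappa=\kappa_\alpha(\mU)<\infty$. For each $\mU$-network with utilization less than $\Theta(\alpha,\kappa)$, there is a $\delta_0>0$ such that, from each initial state,
\[
\sup_{a(\cdot)}\ \sup_{t\geq0}\ \bE\,e^{\delta_0|Y(t)|}<\infty.
\]
\end{theorem}
\begin{proof}
The main step is to extract from \eqref{vi} an inequality which is linear in $\Lambda$ and does not involve the scale.

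Choose $\theta<\Theta(\alpha,\kappa)$ and $\epsilon>0$ so that $\hat\rho=(1+\epsilon)\rho$ satisfies $\hat\rho/\theta\in\mC$. Put $g=g_\alpha(\theta)$ and $c=1/(\theta g)$. We claim that
\begin{equation}\label{scalar}
\omega z^{-\alpha}(1/\theta-z)\geq c(1-z),\qquad\forall z>0,\ \omega\in[1,\kappa].
\end{equation}
For $1\leq z\leq1/\theta$, the left side is nonnegative and the right side is nonpositive. For $z<1$, the claim follows from
\begin{equation}\label{left}
z^{-\alpha}\frac{1/\theta-z}{1-z}=\frac1\theta\cdot\frac{1-\theta z}{z^\alpha(1-z)}\geq\frac1{\theta g}.
\end{equation}
For $z>1/\theta$, write $z=1/(\theta u)$ with $0<u<1$. Then
\begin{equation}\label{right}
z^{-\alpha}\frac{z-1/\theta}{z-1}=\theta^\alpha\frac{u^\alpha(1-u)}{1-\theta u}\leq\theta^\alpha g,
\end{equation}
and $\kappa\theta^\alpha g\leq c$ because $\theta<\Theta(\alpha,\kappa)$. This proves \eqref{scalar}.

Fix $a$ and $y$, and let $\Lambda=\Lambda^a(y)$. Put $w_r=\inf_xx^\alpha U_r'(x)>0$ and $h_r=w_r\hat\rho_r^{-\alpha}$. If $y_r>0$, then $z_r=\Lambda_r/\hat\rho_r$ is positive, by \eqref{kkt} and $U_r'(0)=\infty$. Also
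\[
U_r'(a\Lambda_r/y_r)=a^{-\alpha}h_ry_r^\alpha\,\omega_rz_r^{-\alpha}\qquad\text{for some }\omega_r\in[1,\kappa].
\]
Apply \eqref{vi} with $\tilde\Lambda=\hat\rho/\theta$, and then apply \eqref{scalar} to each term. We obtain $\sum_rh_ry_r^\alpha(\hat\rho_r-\Lambda_r)\leq0$, that is,
\begin{equation}\label{key}
\sum_rh_ry_r^\alpha\Lambda_r^a(y)\geq(1+\epsilon)\sum_rh_ry_r^\alpha\rho_r,\qquad\forall a,y.
\end{equation}

We now turn \eqref{key} into an exponential bound. Let $\beta=1/(1+\alpha)$ and, for constants $v_0\geq1$ and $\delta>0$, define
\[
V(y)=v_0+\sum_r\frac{h_r}{\mu_r}\sum_{k=1}^{y_r}k^\alpha,\qquad H(v)=\exp(\delta v^\beta),\qquad F(y)=H(V(y)).
\]
A transition from $y$ changes $V$ by at most $KV(y)^{1-\beta}$, where $K$ does not depend on $v_0$. Also $|(\log H')'(v)|\leq\delta v^{\beta-1}+1/v$. So, if $Kv_0^{-\beta}\leq1/2$, then $\log H'$ varies by at most $2K(\delta+v_0^{-\beta})$ between the values of $V$ before and after a transition.

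Choose $\eta>0$ with $(1-\eta)(1+\epsilon)>1+\eta$. Then choose $\delta$ small and $v_0$ large, so that $H'/H'(V(y))$ lies in $[1-\eta,1+\eta]$ over each transition from $y$. Write the generator at scale $a$ as $a\mG_a$. By the mean value theorem and \eqref{key},
\begin{align*}
\mG_aF(y)&\leq H'(V(y))\sum_rh_r\big[(1+\eta)\rho_r(y_r+1)^\alpha-(1-\eta)\Lambda_r^a(y)y_r^\alpha\big]\\
&\leq H'(V(y))\sum_rh_r\rho_r\big[(1+\eta)(y_r+1)^\alpha-(1-\eta)(1+\epsilon)y_r^\alpha\big].
\end{align*}
Outside a finite set of states, the last sum is at most $-c_1V(y)^{1-\beta}$ for some $c_1>0$. Since $H'(V)=\delta\beta V^{\beta-1}F$, there are constants $c_2,K_2>0$, independent of $a$, with $\mG_aF\leq K_2-c_2F$.

The function $F$ grows at most exponentially in $|y|$, and $|Y(t)|$ is at most $|Y(0)|$ plus a Poisson variable. So Dynkin's formula applies and gives, for almost every $t$,
\[
\frac{d}{dt}\bE F(Y(t))\leq a(t)\big(K_2-c_2\bE F(Y(t))\big).
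\]
Hence $\bE F(Y(t))\leq\max\{F(Y(0)),K_2/c_2\}$. Finally, $F(y)\geq e^{\delta_0|y|}$ for some $\delta_0>0$.
\end{proof}

\begin{remark}
The proof uses the capacities only through the feasibility of $a(t)\hat\rho/\theta$ at time $t$. So the theorem remains true if each link's capacity follows its own step function, provided that the supremum of the utilization over time is less than $\Theta(\alpha,\kappa)$.
\end{remark}

\section{Full utilization and weighted $\alpha$-fairness}\label{sec:full}
If the allocation depends on the scale, then a moving scale makes the network alternate between several points on the boundary of its capacity set. Their average can lie in the interior, and the capacity in between is lost. The next lemma builds a network in which this goes on forever. The points are made vertices of the capacity set, so that small random fluctuations do not move the allocation at all.

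\begin{lemma}\label{share}
Take $U_1,\dots,U_d\in\mU$, scales $a_1,\dots,a_n>0$, vectors $y,\lambda^1,\dots,\lambda^n\in(0,\infty)^d$ and $\theta\in(0,1)$. Put
\[
\bar\lambda=\frac1n\sum_{i=1}^n\lambda^i,\qquad q^i_\tau=U_\tau'\Big(\frac{a_i\lambda^i_\tau}{y_\tau}\Big),\quad\tau=1,\dots,d.
\]
Suppose that, for each $i$,
\begin{equation}\label{cond}
q^i\cdot\lambda^i>q^i\cdot\lambda^h\quad\forall h\neq i,\qquad\text{and}\qquad q^i\cdot\lambda^i>q^i\cdot\bar\lambda/\theta.
\end{equation}
Then there are a $\delta>0$ and a $\mU$-network, with utilization less than $\theta$ and all $\mu_r=1$, which diverges under the seasonal profile $(\gamma;\delta a_1,\dots,\delta a_n)$ for every $\gamma>1$ close enough to $1$.
\end{lemma}
\begin{proof}
We first construct the network. Choose $\delta>0$ so small that $\rho=\bar\lambda+\delta y$ satisfies $q^i\cdot\lambda^i>q^i\cdot\rho/\theta$ for all $i$. Then $q^i$ lies in the open cone
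\[
O_i=\big\{v\in(0,\infty)^d:\ v\cdot\lambda^i>v\cdot\lambda^h\ \ \forall h\neq i,\quad v\cdot\lambda^i>v\cdot\rho/\theta\big\}.
\]
There is a basis $B_i\subset O_i$ of $\bR^d$, consisting of integer vectors, in which $q^i$ has positive coordinates. Indeed, for small $\epsilon'>0$ the vectors $q^i+\epsilon'q^i_\tau e_\tau$, $\tau=1,\dots,d$, lie in $O_i$, form a basis and sum to $(d+\epsilon')q^i$. We perturb them to rational vectors and clear denominators.

Let $m$ be an integer larger than every entry of every vector in these bases. The network has $m$ routes of each \emph{type} $\tau=1,\dots,d$. A route of type $\tau$ has utility $U_\tau$, load $\rho_\tau$ and unit mean flow size. For each $i$, each $v\in B_i$, and each set $S$ containing exactly $v_\tau$ routes of type $\tau$ for all $\tau$, there is a link of capacity $v\cdot\lambda^i$ used by just the routes in $S$. We call these the links of \emph{family} $i$. We extend vectors in $\bR^d$ to $\bR^{\mR}$ by giving each route the value of its type. By the definition of the cones, the utilization is less than $\theta$ and every $\lambda^h$ is feasible. Also $\lambda^i$ saturates all the links of family $i$.

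Next we identify the allocation. Consider the indicator vectors of the links of family $i$. As $0<v_\tau<m$, their differences include $e_r-e_{r'}$ for any two routes of the same type. Those belonging to a given $v$ have average $v/m$. Since $B_i$ is a basis, the indicator vectors span $\bR^{\mR}$, and $q^i$ is a combination of all of them with positive coefficients. So $q^i$ is an interior point of the cone that they generate. Any vector of marginal utilities close to $q^i$ is therefore of the form $A^{\top}p$, with $p\geq0$ supported on family $i$. By \eqref{kkt} and the continuity of each $U_\tau'$, there is an $\epsilon\in(0,\min_\tau y_\tau)$ such that, for all $i$, all $\xi>0$ and all states $Y$,
\begin{equation}\label{lock}
\max_r|Y_r-\xi y_r|\leq\epsilon\xi\quad\Longrightarrow\quad\Lambda^{\xi a_i}(Y)=\lambda^i.
\end{equation}

Finally we follow the dynamics. Let $D=\max_{i,\tau}(\delta y_\tau+\lambda^i_\tau)$. Take any $\gamma>1$ with $(\gamma-1)D<\epsilon\delta$, and take $\eta>0$ with $(\gamma-1)D+\eta\gamma\leq\epsilon\delta$. We work on the event of Lemma \ref{noise} with $v=\delta y$. We claim that, from time $s_0$ on, the allocation is $\lambda^i$ throughout slot $i$ of every cycle.

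Suppose this holds on $[s_0,s)$, where $s$ is in cycle $k$. The integral of $\bar\lambda-\Lambda(u)$ over each completed cycle is zero, so
\[
Y_r(s)=\delta y_rs+\int_{\gamma^k}^s(\bar\lambda_r-\Lambda_r(u))\,du+E_r(s).
\]
It follows that
\begin{equation}\label{near}
|Y_r(s)-\delta\gamma^ky_r|\leq\gamma^k\big((\gamma-1)D+\eta\gamma\big)\leq\epsilon\delta\gamma^k.
\end{equation}
By \eqref{lock} with $\xi=\delta\gamma^k$, the claim also holds at time $s$. But $\Lambda(\cdot)$ is a right-continuous step function, so if the claim ever failed there would be a first time at which it failed. Thus it always holds. Then \eqref{near} gives $Y_r(s)\geq\delta\gamma^k(y_r-\epsilon)$ throughout each cycle $k\geq k_0$, and the network diverges.
\end{proof}

\begin{theorem}\label{full}
Suppose $\mU$ is not weighted $\alpha$-fair for any $\alpha>0$, and let $\epsilon>0$. There is a $\mU$-network, with utilization less than one and unit mean flow sizes, which diverges under a seasonal profile satisfying
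\[
ce^{\sigma t}\leq a(t)\leq(1+\epsilon)ce^{\sigma t},\qquad\forall t\geq0,
\]
for some $c,\sigma>0$. In particular, $\theta^*(\mU)<1$.
\end{theorem}
\begin{proof}
For $U_1,U_2\in\mU$ and $x_1,x_2>0$, consider
\[
\phi(a)=U_1'(ax_1)/U_2'(ax_2).
\]
Suppose that every such function is constant. We argue as in \cite{Pr64,BWZ13}. Taking $U_1=U_2=U$ and $x_2=1$ shows that $U'/U'(1)$ is multiplicative. It is also continuous and strictly decreasing, so it equals $x^{-\alpha}$ for some $\alpha>0$. Taking $x_1=x_2=1$ shows that $\alpha$ is the same for all $U\in\mU$. This contradicts our assumption.

So some $\phi$ is not constant. Hence there are $a_1,a_2$ and $b>0$ with $\phi(a_1)>b>\phi(a_2)$ and $\max_ia_i/\min_ia_i<1+\epsilon$. We apply Lemma \ref{share} with $d=n=2$ and
\[
y=(1/x_1,1/x_2),\qquad\lambda^1=(1,1)+\eta(1,-b),\qquad\lambda^2=(1,1)-\eta(1,-b).
\]
For small $\eta>0$, continuity gives $q^1\cdot(1,-b)>0>q^2\cdot(1,-b)$. This is the first condition in \eqref{cond}. It also gives $q^i\cdot\lambda^i>q^i\cdot\bar\lambda$, so the second condition holds for some $\theta<1$.

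For the resulting profile, $a(t)\gamma^{-t/T}$ lies between $\delta\min_ia_i/\gamma$ and $\delta\max_ia_i$. The ratio of these bounds is less than $1+\epsilon$ when $\gamma$ is close to $1$.
\end{proof}

\begin{remark}
It is not enough for a protocol to be unaffected by each doubling of the scale. Suppose $U'(2x)=2^{-\alpha}U'(x)$ for all $x$, but $U'$ is not a multiple of $x^{-\alpha}$. Then Theorem \ref{full} applies to $\mU=\{U\}$. Here growth is not even needed. Since $\Lambda^{2a}=\Lambda^a$, we can move each scale into $[1,2)$ without changing the process in traffic time. So the network is unstable under a bounded profile.
\end{remark}

\section{Sharpness of the utilization bound}\label{sec:sharp}
We now show that the constant in Theorem \ref{stab} is exact.

\begin{theorem}\label{sharp}
For every $\alpha>0$ and $\kappa\geq1$, there is a utility function $U$ with $\kappa_\alpha(\{U\})=\kappa$ and $\theta^*(\{U\})=\Theta(\alpha,\kappa)$.
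\end{theorem}
\begin{proof}
By Theorem \ref{stab}, we may assume $\kappa>1$, and we need only the upper bound on $\theta^*$. We make every route alternate between the two values of $z$ at which \eqref{left} and \eqref{right} are equalities.

Fix $\theta\in(\Theta(\alpha,\kappa),1)$ and put $g=g_\alpha(\theta)$, so that $\kappa\theta^\alpha g>1/(\theta g)$. Let $u\in(0,1)$ attain the maximum defining $g$, and put $z_-=u$ and $z_+=1/(\theta u)$. Then $z_-<1<1/\theta<z_+$ and
\begin{equation}\label{gain}
\kappa z_+^{-\alpha}\frac{z_+-1/\theta}{z_+-1}>z_-^{-\alpha}\frac{1/\theta-z_-}{1-z_-}.
\end{equation}
After a small change in $z_+$, which preserves these inequalities, we may assume that $\pi=(1-z_-)/(z_+-z_-)$ is a rational number $\ell/n$, with $0<\ell<n$. Note that $\pi z_++(1-\pi)z_-=1$. Multiplying \eqref{gain} by $(z_+-1)(1-z_-)/(z_+-z_-)$ gives
\begin{equation}\label{gain2}
\pi\kappa z_+^{-\alpha}(z_+-1/\theta)+(1-\pi)z_-^{-\alpha}(z_--1/\theta)>0.
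\end{equation}
The fraction on the left of \eqref{gain} is less than one and the fraction on the right exceeds one. So also
\begin{equation}\label{order}
\kappa z_+^{-\alpha}>z_-^{-\alpha}.
\end{equation}

For $i,\tau\in\{1,\dots,n\}$, let $(z^i_\tau,\omega^i_\tau)=(z_+,\kappa)$ if $\tau-i$ is congruent modulo $n$ to one of $0,\dots,\ell-1$. Otherwise let $(z^i_\tau,\omega^i_\tau)=(z_-,1)$. The vectors $z^1,\dots,z^n$ are distinct cyclic shifts of each other, with average $(1,\dots,1)$. Take $B>\kappa^{1/\alpha}z_+/z_-$ and any $\xi>0$, and set
\[
a_i=\xi B^i,\qquad x_\tau=B^{n\tau},\qquad y_\tau=x_\tau^{\alpha-1},\qquad\lambda^i_\tau=x_\tau^\alpha z^i_\tau.
\]
Any two of the $n^2$ points $a_i\lambda^i_\tau/y_\tau=\xi B^{i+n\tau}z^i_\tau$ differ by a factor greater than $\kappa^{1/\alpha}$. Suppose that $U'(x)=w(x)x^{-\alpha}$, where
\begin{equation}\label{prescribe}
w(\xi B^{i+n\tau}z^i_\tau)=\omega^i_\tau,\qquad\forall i,\tau.
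\end{equation}
Then, in Lemma \ref{share} with $d=n$ and every $U_\tau=U$,
\[
q^i\cdot\lambda^h=a_i^{-\alpha}\sum_\tau\omega^i_\tau(z^i_\tau)^{-\alpha}z^h_\tau,\qquad q^i\cdot\bar\lambda=a_i^{-\alpha}\sum_\tau\omega^i_\tau(z^i_\tau)^{-\alpha}.
\]
By \eqref{order}, the coefficient $\omega^i_\tau(z^i_\tau)^{-\alpha}$ takes its larger value exactly where $z^i_\tau=z_+$. So the first expression is uniquely maximized at $h=i$. This is the first condition in \eqref{cond}, and \eqref{gain2} is the second. Hence $\theta^*(\{U\})\leq\theta$.

It remains to choose $w$. Carry out the construction for each term of a sequence $\theta_1,\theta_2,\dots$ decreasing to $\Theta(\alpha,\kappa)$. At each stage, take $\xi$ so large that the new points exceed all earlier ones by a factor greater than $\kappa^{1/\alpha}$. Define $w$ at all these points by \eqref{prescribe}. Let $w$ be constant to the left of the first point, and let $\log w$ be affine in $\log x$ between consecutive points. The slopes are less than $\alpha$ in absolute value. So $w(x)x^{-\alpha}$ is positive, continuous and strictly decreasing, and it is the derivative of a utility function $U$. The range of $w$ is $[1,\kappa]$, and $\theta^*(\{U\})\leq\theta_k$ for every $k$.
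\end{proof}

\section{Instability at arbitrarily low utilization}\label{sec:low}
To reach arbitrarily low utilization we use a different mechanism. Types of route are placed on a circle and take turns to dominate the network. During its turn, a type starves the next half of the circle. Each type has then built up enough backlog to last through its own turn.

\begin{lemma}\label{relay}
Let $\theta\in(0,1)$, and let $N=2n$ be an even integer with $N\geq64/\theta$. Suppose there are $U_i\in\mU$, numbers $a_i,x_i>0$ and positive integers $m_i$, for $i=1,\dots,N$, such that for every $i$
\begin{equation}\label{dom}
m_iU_i'(Na_ix_i)>2N\,m_lU_l'(a_ix_l/N),\qquad l=i+1,\dots,i+n,
\end{equation}
where indices are taken modulo $N$. Then some $\mU$-network with utilization less than $\theta$ diverges under the seasonal profile $(2;a_1,\dots,a_N)$.
\end{lemma}
\begin{proof}
Multiplying every $m_i$ by $2N$, we may assume $m_i\geq2N$. Put $\rho=\theta/2$, so that $\rho\geq32/N$. The network has $m_i$ routes of type $i$, each with utility $U_i$, mean flow size $x_i$ and load $\rho$. Each route has a \emph{private} link of capacity $1$. For each set consisting of $N$ routes of one type and one route of every other type, there is a \emph{shared} link of capacity $N$ used by just that set. The utilization is $(2N-1)\rho/N<\theta$. For a route $r$ of type $i$, write $X_r=x_iY_r$.

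We first prove a blocking property. Suppose that the scale is $\xi a_i$, for some $\xi>0$, and that
\begin{equation}\label{turn}
X_r\geq\xi/N\ \text{ for all routes of type }i,\qquad X_r\leq2\xi\ \text{ for all routes}.
\end{equation}
We claim that every route of type $i+1,\dots,i+n$ then has rate at most $\rho/2$.

Fix such a type $l$. Call a route of type $l$ \emph{fast} if its rate exceeds $\rho/2$, and suppose that there is a fast route $r^*$. Each flow on a fast route receives bandwidth at least $a_ix_l\rho/4\geq a_ix_l/N$. By \eqref{kkt}, the prices on a fast route sum to at most $U_l'(a_ix_l/N)$. Every saturated shared link carries a fast route, for otherwise we could exchange one of its type $l$ routes for $r^*$ and obtain an overloaded shared link. So the total price $P$ of all the shared links satisfies
\[
P\leq m_lU_l'(a_ix_l/N).
\]
Any $N$ routes of type $i$ use a common shared link with $r^*$. So fewer than $N$ routes of type $i$ have rate $1$, and at least $m_i/2$ of them have an unsaturated private link. Each flow of type $i$ receives bandwidth at most $Na_ix_i$. By \eqref{kkt}, on each of these routes the prices of the shared links sum to at least $U_i'(Na_ix_i)$. A shared link carries at most $N$ routes of type $i$, so
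\[
\tfrac12m_iU_i'(Na_ix_i)\leq NP.
\]
The last two inequalities contradict \eqref{dom}. This proves the claim.

Now apply Lemma \ref{noise} with $v_r=\nu_r$ and $\eta$ small. With positive probability, for all $r$ and $s\geq s_0=2^{k_0}$,
\[
X_r(s)=\rho s_0+\int_{s_0}^s(\rho-\Lambda_r(u))\,du+\tilde E_r(s),\qquad|\tilde E_r(s)|\leq\frac{s}{4N}.
\]
On this event we show, by induction over the slots from $s_0$ on, that \eqref{turn} holds with $\xi=2^k$ throughout slot $i$ of cycle $k$. The upper bound is immediate, since $X_r(s)\leq\rho s+s/(4N)\leq s\leq2^{k+1}$.

For the lower bound, let $r$ have type $i$ and let $s$ lie in slot $i$ of cycle $k$. Up to time $s$ we have $|\tilde E_r|\leq2^k/(2N)$. The integral of $\Lambda_r$ over the current slot is at most $2^k/N$, because of the private link. Suppose first that at least $n$ slots have been completed since $s_0$. The last $n$ of them have total length at least $n2^{k-1}/N=2^k/4$. By the induction hypothesis and the blocking property, $\Lambda_r\leq\rho/2$ throughout these slots. As $X_r$ was nonnegative when they began,
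\[
X_r(s)\geq\frac\rho2\cdot\frac{2^k}4-\frac{2^k}N-2\cdot\frac{2^k}{2N}\geq\frac{2^k}N.
\]
If fewer than $n$ slots have been completed, then $k=k_0$, and $\Lambda_r\leq\rho/2$ in all of them. So
\[
X_r(s)\geq\rho2^k-\frac{2^k}N-\frac{2^k}{2N}\geq\frac{2^k}N.
\]
This completes the induction. Thus $|Y(s)|\geq2^k/(N\max_ix_i)$ throughout each cycle $k\geq k_0$, and the network diverges.
\end{proof}

We use the following theorem of Hyers \cite{Hy41}. If $f:\bR\to\bR$ satisfies $|f(u+v)-f(u)-f(v)|\leq M$ for all $u,v$, then $f_\infty(u)=\lim_k2^{-k}f(2^ku)$ exists, is additive, and satisfies $|f-f_\infty|\leq M$.

\begin{theorem}\label{low}
Suppose $\kappa_\alpha(\mU)=\infty$ for every $\alpha>0$. Then, for every $\theta\in(0,1)$, some $\mU$-network with utilization at most $\theta$ diverges under a seasonal profile. In particular, $\theta^*(\mU)=0$.
\end{theorem}
\begin{proof}
Fix $N=2n\geq64/\theta$. We distinguish three cases.

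\smallskip\noindent\emph{Case 1: $\kappa=\kappa_0(\mU)$ is finite.} We adapt the priority example of Bonald and Massouli\'e \cite{BoMa01}. Take a linear network with $L$ links of capacity $1$, one short route on each link, and one long route using all the links. Give all routes the same utility $U\in\mU$, unit mean flow size and load $\rho=\theta/2$.

By \eqref{kkt}, a link whose short route is nonempty has price at least $\inf U'$. If the long route is served, the prices sum to at most $\sup U'$. So the long route is served only when at most $\kappa$ short routes are nonempty. Each short route has rate at most $1$. So, in traffic time, the short routes can be coupled to dominate $L$ independent $M/M/1$ queues of load $\rho$. By the ergodic theorem, the upper limit of the time-average rate of the long route is almost surely at most $\bP(\mathrm{Bin}(L,\rho)\leq\kappa)$. This is less than $\rho/2$ for large $L$. Lemma \ref{noise} with $\eta=\rho/4$ now shows that the network diverges under any seasonal profile.

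\smallskip\noindent\emph{Case 2: $U'(x)/U'(2x)$ is unbounded for some $U\in\mU$.} We verify \eqref{dom} with every $U_i=U$. Choose
\[
x_{n+1}<\dots<x_N<x_1<\dots<x_n
\]
with each term $2N^2$ times the one before. Put $a_1=\dots=a_n=1$ and $m_{n+1}=\dots=m_N=1$. For $i\leq n$, condition \eqref{dom} involves only indices $l$ with $i<l\leq N$. So we can satisfy it by choosing $m_n,m_{n-1},\dots,m_1$ large, in that order. For $i>n$, each $l$ in \eqref{dom} has $x_l\geq2N^2x_i$, and so
\[
\frac{U'(Na_ix_i)}{U'(a_ix_l/N)}\geq\frac{U'(Na_ix_i)}{U'(2Na_ix_i)}.
\]
We choose $a_i$ to make the right side larger than $2N\max_lm_l$. Then Lemma \ref{relay} applies.

\smallskip\noindent\emph{Case 3: neither of the above holds.} Now $\kappa_\alpha(\mU)=\infty$ for every $\alpha\geq0$. Also there is a $K$ with $U'(x)\leq KU'(Nx)$ for all $x>0$ and $U\in\mU$. Fix an integer $G>2NK^2$. Then \eqref{dom} follows from
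\begin{equation}\label{dom2}
m_iU_i'(a_ix_i)\geq G\,m_lU_l'(a_ix_l),\qquad l=i+1,\dots,i+n.
\end{equation}

We claim that the ratio
\[
R=\frac{U'(x)\,\tilde U'(a\tilde x)}{U'(ax)\,\tilde U'(\tilde x)}
\]
is unbounded over $U,\tilde U\in\mU$ and $x,\tilde x,a>0$. Suppose not. Exchanging $(U,x)$ with $(\tilde U,\tilde x)$ inverts $R$, so $|\log R|$ is bounded. Taking $\tilde U=U$ and $\tilde x=1$, we see that Hyers' theorem applies to $f(u)=\log(U'(e^u)/U'(1))$. The additive function $f_\infty$ is nonincreasing, so $f_\infty(u)=-\alpha_Uu$ for some $\alpha_U\geq0$. Thus $x^{\alpha_U}U'(x)$ is bounded away from $0$ and $\infty$. Taking $x=\tilde x=1$ shows that $\alpha_U$ does not depend on $U$. So $\kappa_\alpha(\mU)<\infty$ for some $\alpha\geq0$, which is a contradiction.

Choose $U,\tilde U,x,\tilde x,a$ with $R>G^{2n}$. There are then positive integers $m,\tilde m$ with
\begin{equation}\label{cross}
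mU'(x)\geq G^n\tilde m\tilde U'(\tilde x)\qquad\text{and}\qquad\tilde m\tilde U'(a\tilde x)\geq G^nmU'(ax).
\end{equation}
For $i=1,\dots,n$, put
\[
(U_i,x_i,a_i,m_i)=(U,x,1,mG^{n-i}),\qquad(U_{n+i},x_{n+i},a_{n+i},m_{n+i})=(\tilde U,\tilde x,a,\tilde mG^{n-i}).
\]
Consider a pair $i,l$ in \eqref{dom2}. If they lie in the same half of $\{1,\dots,N\}$, then $l>i$, so $m_i\geq Gm_l$ and \eqref{dom2} holds. If they lie in different halves, then \eqref{dom2} follows from \eqref{cross}, because the powers of $G$ in $m_i$ and $m_l$ lie between $1$ and $G^{n-1}$. So Lemma \ref{relay} applies again.
\end{proof}

This completes the proof of Theorem \ref{main}. We end with two situations in which the instability is due entirely to the movement of the scale.

\begin{corollary}
Let $\alpha_1,\alpha_2>0$ be distinct. Suppose that either
\begin{enumerate}
\item[i)] $\mU$ consists of an $\alpha_1$-fair utility and an $\alpha_2$-fair utility, or
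\item[ii)] $\mU=\{U\}$, where $U'(x)$ is proportional to $x^{-\alpha_1}$ for all small $x$ and to $x^{-\alpha_2}$ for all large $x$.
\end{enumerate}
Then every $\mU$-network with utilization less than one is stable under every constant profile, but $\theta^*(\mU)=0$.
\end{corollary}
\begin{proof}
In both cases $\kappa_\alpha(\mU)=\infty$ for all $\alpha$, so $\theta^*(\mU)=0$ by Theorem \ref{low}.

Stability at a constant scale $a$ follows from a known type of argument (compare \cite{Ye03}), which we include for completeness. Choose $\epsilon>0$ with $\hat\rho=(1+\epsilon)\rho\in\mC$. Put $\psi_r(k)=U_r'(a\hat\rho_r/k)$ for $k\geq1$, and $\psi_r(0)=0$. Since $U_r'$ is decreasing, \eqref{vi} gives $\sum_r\psi_r(y_r)(\hat\rho_r-\Lambda^a_r(y))\leq0$. So the function $V(y)=\sum_r\mu_r^{-1}\sum_{k=1}^{y_r}\psi_r(k)$ satisfies
\[
\mG_aV(y)\leq\sum_r\rho_r\big[\psi_r(y_r+1)-(1+\epsilon)\psi_r(y_r)\big].
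\]
For large $k$, $\psi_r(k)$ is a multiple of a positive power of $k$. So the right side tends to $-\infty$ as $|y|\to\infty$, and Foster's criterion gives positive recurrence.
\end{proof}

\begin{remark}
Case ii) includes the idealized model of HighSpeed TCP \cite{Fl03} in which loss probability is read as marginal utility and the response function is extended to all window sizes. There $\alpha_1=2$ and $\alpha_2\approx1.2$. Each of the two power laws has safe utilization one, while the utility obtained by joining them has safe utilization zero.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ar65} Arrow, K. J. (1965). \emph{Aspects of the Theory of Risk-Bearing}. Yrj\"o Jahnsson Lectures, Helsinki.
\bibitem{BoMa01} Bonald, T. and Massouli\'e, L. (2001). Impact of fairness on Internet performance. \emph{Proc. ACM Sigmetrics}, 82--91.
\bibitem{BWZ13} Borst, S., Walton, N. and Zwart, B. (2013). Network iso-elasticity and weighted $\alpha$-fairness. \emph{Performance Evaluation} \textbf{70}, 995--1000. arXiv:1201.2292.
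\bibitem{Br94} Bramson, M. (1994). Instability of FIFO queueing networks with quick service times. \emph{Ann. Appl. Probab.} \textbf{4}, 693--718.
\bibitem{VLK01} de Veciana, G., Lee, T.-J. and Konstantopoulos, T. (2001). Stability and performance analysis of networks supporting elastic services. \emph{IEEE/ACM Trans. Networking} \textbf{9}, 2--14.
\bibitem{Fl03} Floyd, S. (2003). HighSpeed TCP for large congestion windows. RFC 3649.
\bibitem{Hy41} Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA} \textbf{27}, 222--224.
\bibitem{KMT98} Kelly, F. P., Maulloo, A. K. and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.} \textbf{49}, 237--252.
\bibitem{LLCL11} Lan, T., Lin, X., Chiang, M. and Lee, R. (2011). Stability and benefits of suboptimal utility maximization. \emph{IEEE/ACM Trans. Networking} \textbf{19}.
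\bibitem{LPYCP07} Liu, J., Prouti\`ere, A., Yi, Y., Chiang, M. and Poor, H. V. (2007). Flow-level stability of data networks with non-convex and time-varying rate regions. \emph{Proc. ACM Sigmetrics}, 239--250.
\bibitem{MaRo00} Massouli\'e, L. and Roberts, J. (2000). Bandwidth sharing and admission control for elastic traffic. \emph{Telecommunication Systems} \textbf{15}, 185--201.
\bibitem{MoWa00} Mo, J. and Walrand, J. (2000). Fair end-to-end window-based congestion control. \emph{IEEE/ACM Trans. Networking} \textbf{8}, 556--567.
\bibitem{Pr64} Pratt, J. (1964). Risk aversion in the small and in the large. \emph{Econometrica} \textbf{32}, 122--136.
\bibitem{Ro03} Roughgarden, T. (2003). The price of anarchy is independent of the network topology. \emph{J. Comput. System Sci.} \textbf{67}, 341--364.
\bibitem{RySt92} Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems Inform. Transmission} \textbf{28}, 199--220.
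\bibitem{STZ14} Shah, D., Tsitsiklis, J. N. and Zhong, Y. (2014). Qualitative properties of $\alpha$-fair policies in bandwidth-sharing networks. \emph{Ann. Appl. Probab.} \textbf{24}, 76--113.
\bibitem{ShSt18} Shneer, S. and Stolyar, A. (2018). Stability and moment bounds under utility-maximising service allocations: finite and infinite networks. arXiv:1812.01435.
\bibitem{Ye03} Ye, H.-Q. (2003). Stability of data networks under an optimization-based bandwidth allocation. \emph{IEEE Trans. Automat. Control} \textbf{48}, 1238--1242.
\end{thebibliography}

\end{document}
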